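# Adaptive Collaborative Filtering: A Short Proof for the Low Noise Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit Dabeer's theorem that the Max-Type, Local-Popularity collaborative filter, under a popularity assumption, maximizes the exponent of a moving horizon reward as the rating noise vanishes. The original proof computes the reward for horizons 0 and 1 and omits longer horizons. We give a short proof for every finite horizon by comparing the system with a noiseless one. The exponent takes only two values, and optimality reduces to showing that the noiseless reward is positive whenever it can be. The popularity assumption is needed only when the horizon is 0 and the arriving user is new. In that case it must be read as a condition on the rated items, as it is used in the original proof, and not merely on type labels.**

## I. Introduction

A recommendation system learns from the responses to its own recommendations. Dabeer [5] modeled this loop using a noisy, block constant rating matrix of the kind studied in [1], [2]. At each time a random user arrives, an adaptive collaborative filter (ACF) offers an item, and the user returns a binary rating. The reward is the expected sum of the current rating and the next $H$ ratings, given the past. The main result of [5] says that, under a popularity assumption, a filter that clusters the data and recommends locally popular items has the best reward exponent as the noise level $\delta$ tends to zero. Later work on related online models [3], [4], [7] studies cumulative performance, and we know of no other proof of this result.

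The proof in [5] derives exact formulas for the reward at $H=0$ and $H=1$, the second by dynamic programming, and finds their dominant terms case by case. The argument for $H\ge 2$ is not given. In this paper we do not compute the reward at all. We observe that it is at least $\delta$, and within $O(\delta)$ of the reward in a noiseless experiment. Its exponent therefore depends only on whether the noiseless reward is zero. For the filter in question, the first two recommendations decide this, whatever the horizon. The argument also removes the popularity assumption for all $H\ge1$, a possibility raised in [5].

The ingredients are familiar. Concentration of the posterior on the best fitting parameters is the finite case of Laplace's method [6]. Comparing two models uniformly over policies is the idea of the simulation lemma [8]. Giving a convenient type to a new user or item is a device from [5]. We prove everything that we use.

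Section II fixes the model. Section III states the result and derives it from two short lemmas, and Section IV concludes. The appendices contain the proofs of the lemmas and an example concerning the assumption.

## II. Data Model and Problem Formulation

We use the model of [5]. Users and items are indexed by the positive integers. User $u$ has a type $U_u$, uniform on $\{1,\dots,K\}$, and item $n$ has a type $V_n$, uniform on $\{1,\dots,L\}$. The $K\times L$ matrix $\boldsymbol A$ has Bernoulli(1/2) entries. All these variables are independent. We write $\theta=(\boldsymbol A,U,V)$, denote its law by $\mu$, and put $X_{u,n}=A_{U_u,V_n}$. The rating $Y_{u,n}$ is obtained by flipping $X_{u,n}$ with probability $\delta\in(0,1/2)$, independently of everything else. Let $\ell=(1-\delta)/\delta$.

The arriving users $M_1,M_2,\dots$ are independent of each other and of the variables above, and $P(M_s=u)>0$ for all $s,u$. An ACF is a rule, possibly randomized, that selects an item $N_s$ not yet rated by $M_s$. Its only inputs are $M_s$ and the earlier users, items and ratings. In particular, the rule stays fixed as $\delta\to0$.

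Fix a time $t$ and a horizon $H\ge0$. Let $S$ be the event that $M_t=m$ and that the history of users, items and ratings is $(m_s,n_s,y_s)_{s<t}$. The history may have been produced by any ACF. The reward is

$$\tilde R_H=\sum_{h=0}^{H}E[Y_{M_{t+h},N_{t+h}}\mid S].$$

Our result holds under either of two conventions for the decisions after time $t$:

(a) they are made by the ACF being evaluated;

(b) they are optimal for the given $\delta$, so that $\tilde R_H$ is the supremum of the reward in (a) over all continuations.

Convention (b) is the moving horizon formulation of [5].

## III. Main Results

We recall the filter in Section III-A and state the result in Section III-B. Its two parts are proved in Sections III-C and III-D.

### A. The Max-Type, Local-Popularity ACF

A user or item is *old* if it occurs in the history, and *new* otherwise. A type assignment $\tau$ gives a type to each old user and item. Under $\tau$, let $J^i_{k,l}$ count the past ratings equal to $i$ whose user has type $k$ and whose item has type $l$. Call the cell $(k,l)$ *popular* if $J^1_{k,l}>J^0_{k,l}$. Let $\tau_*$ be the set of assignments that maximize

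$$w_\tau=\sum_{k,l}\max\{J^0_{k,l},J^1_{k,l}\}.$$

The Max-Type, Local-Popularity (MT-LP) ACF serves a user $u$ as follows.

- If $u$ is old, it takes $\tau\in\tau_*$ and offers an old item $n$, not yet rated by $u$, whose cell $(U_u,V_n)$ is popular under $\tau$. If there is no such item, it offers a new item.
- If $u$ is new, it offers an item for which the number of 1s received minus the number of 0s is largest (any item if the history is empty).

The remaining choices may be made by any rule that does not involve $\delta$.

### B. Moving Horizon Optimality

In one case we need the following popularity assumption.

**(P)** For each old item $n$, there are $\tau\in\tau_*$ and a user type $k$ such that $(k,V_n)$ is popular under $\tau$.

**Proposition 1:** Fix $t$, $S$ and a finite $H\ge0$, and let $C_{t,\delta}=\delta$.

1) For every ACF, the limit
$$e=\lim_{\delta\to0}\frac{\log(\delta\tilde R_H/C_{t,\delta})}{\log\ell}=\lim_{\delta\to0}\frac{\log\tilde R_H}{\log\ell}$$
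exists and equals $0$ or $-1$.

2) Suppose that $H\ge1$, or that $m$ is old, or that (P) holds. Then MT-LP maximizes $e$ over all ACFs.

*Remark:* Any other normalization $C_{t,\delta}$ that gives finite limits shifts them all by the same constant, so Part 2 does not depend on our choice.

Proposition 1 of [5] assumes, for every $H$, one popularity condition on user types and one on item types. We do not need the first. The proof in [5] applies the second to the type of the recommended item, and (P) is that condition in the form in which it is used there. Its wording also admits a weaker reading, as a condition on type labels alone. Part 2 proves the claim under that reading too, except when $H=0$ and $m$ is new, where Appendix III shows that it would be false.

### C. The Noiseless Experiment

Let
$$a(\theta)=\big|\{s<t: X_{m_s,n_s}=y_s\}\big|$$
be the number of past ratings that agree with $\theta$, and let $G$ be the set of maximizers of $a$. A nonempty event determined by $\boldsymbol A$ and finitely many types has positive probability, so $\mu(G)>0$.

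In the *noiseless experiment* we start from $S$, draw $\theta$ from $\mu(\cdot\mid G)$, and let the ratings at times $t,\dots,t+H$ be the entries of $\boldsymbol X$. Let $r$ be their expected sum, again with a supremum over continuations under convention (b). It does not depend on $\delta$.

**Lemma 1:** There is a constant $c$, independent of $\delta$ and of the ACF, such that
$$\tilde R_H\ge\delta\qquad\text{and}\qquad|\tilde R_H-r|\le c\delta .$$

*Proof:* See Appendix I.

*Proof of Part 1:* If $r>0$, then $\tilde R_H\to r$, so $e=0$. If $r=0$, then $\delta\le\tilde R_H\le c\delta$, so $e=-1$. ∎

### D. Optimality for Every Horizon

Call item $n$ *plausible* for user $u$ if $X_{u,n}=1$ for some $\theta\in G$. As only finitely many types are involved, this is equivalent to $\mu(X_{u,n}=1\mid G)>0$.

**Lemma 2:** Consider any history and a user $u$ for whom some item is plausible. If $u$ is old or (P) holds, then MT-LP offers $u$ a plausible item.

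*Proof:* See Appendix II.

*Proof of Part 2:* By Section III-C, it suffices to show that if $r=0$ for MT-LP, then $r=0$ for every ACF. We use convention (a), from which (b) follows by taking suprema. Suppose then that $r=0$ for MT-LP, so that the item it offers at time $t$ is not plausible for $m$.

If $H=0$, Lemma 2 shows that no item is plausible for $m$, and so $r=0$ for every ACF.

Let $H\ge1$. The noiseless rating at time $t$ is 0 for every $\theta\in G$, so it reveals nothing about $\theta$. Appending it to the history raises $a$ by one on $G$ and by at most one elsewhere, so $G$ is unchanged. Since any user can arrive next and $r=0$,

$$\text{at time } t+1 \text{, MT-LP offers no user a plausible item.}\tag{1}$$

The old users now form the set $O=\{m_1,\dots,m_{t-1},m\}$. By (1) and Lemma 2, their rows of $\boldsymbol X$ are zero for every $\theta\in G$.

If $K\ge2$, give the users in $O$ a type that dislikes everything, and all other users a type that likes everything. This $\theta$ agrees with the members of $G$ on the rows in $O$, so it lies in $G$. Every item is then plausible for a user outside $O$, contradicting (1).

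Hence $K=1$, and all rows of $\boldsymbol X$ are equal. So $\boldsymbol X=0$ throughout $G$, and $r=0$ for every ACF. ∎

## IV. Conclusion

We proved that MT-LP has the best low noise exponent at every finite horizon, using (P) only for a new user at horizon 0. Since the constant in Lemma 1 is uniform, a competitor that varies with $\delta$ cannot do better.

The proof also shows that the exponent is a coarse criterion, since it records only whether the limiting reward is positive. The filter that always offers a new item satisfies the conclusion of Lemma 2 with no assumption, and so it too is optimal in this sense. A finer comparison of filters could be based on the value of $r$.

## Appendix I: Proof of Lemma 1

No entry is sampled twice, so the rating at time $s$ can be written as $X_{M_s,N_s}\oplus Z_s$. Here the $Z_s$ are i.i.d. Bernoulli($\delta$), independent of $\theta$, of the arrivals and of the filter's randomization. Given $S$, $\theta$ and $N_t$, the rating at time $t$ is 1 with probability $\delta$ or $1-\delta$. Hence $\tilde R_H\ge\delta$.

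As a function of $\theta$, the probability of $S$ is proportional to $(1-\delta)^{a(\theta)}\delta^{t-1-a(\theta)}$. This is constant on $G$, and smaller by a factor of at least $\ell$ outside $G$. By Bayes' rule, the law of $\theta$ given $S$ and $\{\theta\in G\}$ is $\mu(\cdot\mid G)$, and
$$P(\theta\notin G\mid S)\le\frac1{\ell\,\mu(G)}\le\frac{2\delta}{\mu(G)}.$$

Let $F=\{\theta\in G,\ Z_t=\dots=Z_{t+H}=0\}$. Given $S$ and $F$, the system is exactly the noiseless experiment. The sum of the ratings lies in $[0,H+1]$, so under convention (a),
$$|\tilde R_H-r|\le(H+1)\,P(F^c\mid S)\le(H+1)\Big(\frac2{\mu(G)}+H+1\Big)\delta .$$
The bound is the same for all ACFs, so it also holds for the suprema in convention (b). ∎

## Appendix II: Proof of Lemma 2

Let $n$ be the item offered. If $n$ is new, take $\theta\in G$ and $n'$ with $X_{u,n'}=1$, and give $n$ the type of $n'$. This leaves $a(\theta)$ unchanged and makes $X_{u,n}=1$.

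If $n$ is old, then $(U_u,V_n)$ is popular under some $\tau\in\tau_*$. For old $u$ this is the definition of MT-LP. For new $u$ it holds once we give $u$ the type $k$ supplied by (P). Choose the remaining types arbitrarily, and let $\boldsymbol A$ be 1 exactly on the popular cells. The resulting $\theta$ has $X_{u,n}=1$ and $a(\theta)=w_\tau$. Any $\theta'$, with type assignment $\tau'$, agrees with at most a majority of the ratings in each of its cells, so $a(\theta')\le w_{\tau'}\le w_\tau$. Hence $\theta\in G$. ∎

## Appendix III: The Role of Assumption (P)

This example is not used in the proof. Read as a condition on labels, the assumption in [5] asks that each user label $k$, and each item label $l$, occur in a popular cell under some $\tau\in\tau_*$. Since $\tau_*$ is closed under relabeling, one popular cell is enough to satisfy it. We show that this does not suffice when $H=0$ and $m$ is new.

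Let $K=L=2$, and suppose that three users have rated seven items as follows:
$$\begin{pmatrix}1&1&1&0&0&0&0\\0&0&0&0&0&0&1\\0&0&0&0&0&0&1\end{pmatrix}.$$
Give type 1 to user 1 and to items 1, 2, 3, give type 2 to the rest, and let $A_{1,1}$ be the only nonzero entry of $\boldsymbol A$. This $\theta$ disagrees with two ratings, and its cell $(1,1)$ is popular.

For any $\theta$, this block of $\boldsymbol X$ has at most two distinct columns. To have fewer than three disagreements, they must be $(1,0,0)^T$ and $(0,0,0)^T$, with item 7 receiving the zero column. So the $\theta$ above lies in $G$, its assignment lies in $\tau_*$, and the condition on labels holds.

Moreover, throughout $G$, users 1 and 2 have different types and both dislike item 7. As $K=2$, item 7 is plausible for nobody. Yet MT-LP offers it to a new user, since it is the only item with more 1s than 0s, and so obtains $e=-1$. Item 1 is plausible for that user and gives $e=0$.

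## References

[1] S. T. Aditya, O. Dabeer, and B. K. Dey, "A channel coding perspective of collaborative filtering," *IEEE Transactions on Information Theory*, vol. 57, no. 4, pp. 2327–2341, 2011.

[2] K. Barman and O. Dabeer, "Analysis of a collaborative filter based on popularity amongst neighbors," *IEEE Transactions on Information Theory*, vol. 58, no. 12, pp. 7110–7134, 2012.

[3] G. Bresler, G. H. Chen, and D. Shah, "A latent source model for online collaborative filtering," *Advances in Neural Information Processing Systems*, pp. 3347–3355, 2014.

[4] G. Bresler and M. Karzand, "Regret bounds and regimes of optimality for user-user and item-item collaborative filtering," arXiv:1711.02198, 2017.

[5] O. Dabeer, "Adaptive collaborating filtering: The low noise regime," *Proceedings of the IEEE International Symposium on Information Theory*, 2013.

[6] C.-R. Hwang, "Laplace's method revisited: Weak convergence of probability measures," *Annals of Probability*, vol. 8, no. 6, pp. 1177–1182, 1980.

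[7] M. Karzand and G. Bresler, "Optimal sequential recommendations: Exploiting user and item structure," arXiv:2504.19476, 2025.

[8] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, pp. 209–232, 2002.
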